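# A short proof of the robustness of SNPALQ for linear-quadratic near-separable mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kervazo, Gillis and Dobigeon introduced SNPALQ, a greedy algorithm for separating linear-quadratic (LQ) near-separable mixtures, and stated that it recovers the sources under bounded noise. We give a short, self-contained proof of this theorem, for every admissible score function and with a smaller error constant. The proof evaluates one convex function at the midpoints of pairs of sources and applies Jensen's inequality. It needs no enumeration of extremal mixing coefficients and no perturbation bound for residual vectors. The printed statement requires two corrections. One concerns the definition of the separation parameter, and the other the noise threshold for ill-conditioned score functions. Counterexamples show that both are necessary and that our threshold has the optimal order.

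## 1. Introduction

Blind source separation seeks unknown signals, the *sources*, from observations of their mixtures. Under near-separability, each source is observed on its own at least once, up to noise, so the task is to select the right columns of the data matrix. For linear mixtures, two greedy methods do this with guarantees: the successive projection algorithm (SPA) [3] and its nonnegative variant (SNPA) [2]. SNPALQ [5] extends SNPA to mixtures that also contain products of sources, such as those caused by multiple scattering in hyperspectral imaging.

### 1.1. Near-separable LQ mixings

Let $W=[w_1,\dots,w_r]\in\mathbb R^{m\times r}$ contain the sources. The matrix $\Pi_2(W)$ consists of these columns and the *virtual sources* $w_i\odot w_j$, $i\le j$, where $\odot$ is the entrywise product. Let $\Delta$ be the set of nonnegative vectors whose entries sum to at most one.

**Definition 1.1.** A matrix $\bar X$ is *$r$-LQ near-separable with noise level $\epsilon$* if
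$$\bar X=\Pi_2(W)H+N,$$
where the columns of $H$ lie in $\Delta$ and include the first $r$ unit vectors, and the columns of $N$ have Euclidean norm at most $\epsilon$.

### 1.2. Existing robustness analyses

The result considered here is [5, Theorem 3.2], whose general form is [5, Theorem B.11]. All references to [5] concern the arXiv version of November 2020. Its second algorithm, based on brute force, is not discussed. Two lines of argument are closest to ours.

- The proof in [5] follows [2, 3] and rests on six lemmas. It maximizes a strongly convex function over a truncated simplex by examining five types of vertices. It then estimates how residual vectors move under noise, and concludes by contradiction.
- Jin et al. [4] analyze SPA geometrically. Building on this, Barbarino and Gillis [1, Theorem 3] treat the first step of SPA by noting that midpoints of distinct vertices have small norm. They then locate the points where edges cross a sphere. This argument is specific to the Euclidean norm and does not cover projections onto convex hulls.

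### 1.3. Contributions

We borrow the use of midpoints from [1] and the induction from [2, 3]. The new step is to test midpoints against the *optimal value* of the projection problem. This value is convex in the data point and Lipschitz in the convex hull, so a gap established for the exact hull passes directly to the noisy one.

- Appendices A and B contain the whole proof: two elementary lemmas and one induction step.
- Linear mixtures are covered by changing one line (Corollary B.3).
- Appendix C, which the proof does not use, recovers the constants of [5] and shows that our two departures from its printed statement are unavoidable.

### 1.4. Notation

The norm $\|\cdot\|$ is Euclidean, $K(A)$ is the largest norm of a column of $A$, and $K=K(\Pi_2(W))$. We set $\mathcal P(B)=\{\Pi_2(B)y: y\in\Delta\}$, which is $\{0\}$ when $B$ is empty. A *split* $W=[A,B]$ is a partition of the sources with $A$ nonempty. For a given split, $Q$ denotes $\Pi_2(W)$ with the columns of $A$ removed.

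## 2. The SNPALQ algorithm

The algorithm depends on a score function $f$.

**Assumption 2.1.** The function $f:\mathbb R^m\to\mathbb R_+$ satisfies $f(0)=0$, is $\mu$-strongly convex, and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

The standard choice is $f=\|\cdot\|^2$. It has $\kappa=1$ and gives the same iterates as $\|\cdot\|$.

For a compact convex set $\mathcal P$, the *residual* $R_{\mathcal P}(x)$ is the unique minimizer of $f$ over $x-\mathcal P$. We abbreviate $R_{\mathcal P(B)}$ to $R_B$ and apply it to matrices column by column. Starting from an empty matrix $\bar B$, SNPALQ repeats two steps $r$ times, stopping earlier only if all residuals vanish.

- *Projection:* compute $R_{\bar B}(\bar X)$.
- *Selection:* append to $\bar B$ any column $\bar x$ of $\bar X$ that maximizes $f(R_{\bar B}(\bar x))$.

## 3. Theoretical results

### 3.1. Robustness of SNPALQ

For $\beta>0$, we call $W$ *$\beta$-separated* if, for every split $W=[A,B]$,
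$$K(R_B(A))\ge\beta\qquad\text{and}\qquad \|R_B(a_i)-R_B(a_j)\|\ge\beta\quad(i\ne j).\tag{3.1}$$
Taking $B$ empty shows that $\beta\le K(W)\le K$.

We also need the dominance condition of [5]. Whenever the extracted columns $\bar B$ approximate distinct sources $B$ within the stated error, and sources $A$ remain, it requires
$$K(R_{\bar B}(A))\ \ge\ 2G\,K(R_{\bar B}(Q)),\qquad\text{for a constant } G\ge\sqrt\kappa.\tag{3.2}$$

**Theorem 3.1 (Robustness on LQ mixings, simplified version).** *Let $f=\|\cdot\|^2$ and let $\bar X$ satisfy Definition 1.1, where $W$ is $\beta$-separated and $K(W)\le1$. Suppose that (3.2) holds at each iteration and that*
$$\epsilon\le\frac{\beta^4}{2200\,K^3}.$$
*Then in $r$ steps SNPALQ recovers every source within distance $(1+32K^2/\beta^2)\,\epsilon$.*

Theorem B.2 allows any $K(W)$ and any $f$ satisfying Assumption 2.1. Its error bound is $(1+32\kappa K^2/\beta^2)\epsilon$. When $K(W)\le1$, it tolerates noise of order $\beta^4/(\kappa^2K^3)$.

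### 3.2. Interpretation of the recovery conditions

**Condition on $\beta$.** The parameter of [5] is
$$\beta^{\rm LQ}=\min\Big(\frac{\nu}{2\sqrt\kappa}\Big(1-\frac1G\Big),\ \gamma\Big).$$
Here $\nu$ is the least residual norm of a source with respect to the hull of the origin and all other columns of $\Pi_2(W)$. Likewise, $\gamma$ is the least distance between the residuals of two sources with respect to the hull of the origin and all other columns.

The induction step [5, Theorem B.10] uses these distances for the *current* hull $\mathcal P(B)$, and the final proof substitutes $\gamma$ for them. They can be smaller than $\gamma$, and with the printed definition the theorem is false (Example C.1). We therefore replace $\gamma$ by the quantity the induction step needs, the minimum of $\|R_B(a_i)-R_B(a_j)\|$ over splits and $i\neq j$. Call the resulting parameter $\beta^\star$.

If $\beta^\star>0$, then $W$ is $\beta^\star$-separated. Indeed, enlarging a hull can only decrease the optimal value of the projection, so every column $a$ of $A$ satisfies
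$$\tfrac\mu2\nu^2\le f(R_B(a))\le\tfrac L2\|R_B(a)\|^2.$$
Our proof uses (3.1) only for the splits that the algorithm visits.

**Condition on $\epsilon$, Euclidean score.** With $\beta=\beta^\star$, Theorem B.2 accepts every noise level allowed by [5, Theorem B.11] and gives a smaller error constant (Appendix C.1). Under the normalization $K(W)\le1$ made in [5, Theorem B.10], Theorem 3.1 also contains the range $\epsilon=\mathcal O(\beta^4/K^2)$ of [5, Theorem 3.2].

**Condition on $\epsilon$, general score.** Our error constant grows like $\kappa$ rather than $\kappa^{3/2}$, but our noise threshold decays like $\kappa^{-2}$ rather than $\kappa^{-3/2}$. The larger threshold of [5] is false for large $\kappa$, even with $\beta^\star$ (Example C.2). It comes from [5, Lemma B.8], whose proof treats projection coefficients for the noisy hull as optimal for the exact one.

## 4. Conclusion

SNPALQ is robust because every midpoint of two different sources scores noticeably less than the best remaining source. By convexity, a nearly optimal column must then put almost all its weight on one source. The quadratic structure enters only through a bound on how far the hull moves under noise.

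## Appendix A. Two useful lemmas

Multiplying $f$ by a positive constant changes neither the residuals nor $\kappa$. We may thus take $L=2$ and $\mu=2/\kappa$, so that
$$\|x\|^2/\kappa\le f(x)\le\|x\|^2.\tag{A.1}$$
For a compact convex set $\mathcal P$ containing the origin, define
$$g_{\mathcal P}(x)=\min_{y\in\mathcal P}f(x-y)=f(R_{\mathcal P}(x)).$$
Then $0\le g_{\mathcal P}(x)\le\|x\|^2$. The first lemma is standard convex analysis. The averaging of residuals in part (a) also appears in [2].

**Lemma A.1.**

*(a) The function $g_{\mathcal P}$ is convex, and*
$$g_{\mathcal P}\Big(\frac{x+y}2\Big)\le\frac{g_{\mathcal P}(x)+g_{\mathcal P}(y)}2-\frac{\|R_{\mathcal P}(x)-R_{\mathcal P}(y)\|^2}{4\kappa}.$$

*(b) The function $\sqrt{g_{\mathcal P}}$ is $1$-Lipschitz.*

*(c) If two such sets $\mathcal P,\mathcal P'$ are at Hausdorff distance at most $\delta$, then $|g_{\mathcal P}(x)-g_{\mathcal P'}(x)|\le2\|x\|\delta$.*

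*Proof.* Let $u=R_{\mathcal P}(x)$, $v=R_{\mathcal P}(y)$ and $\lambda\in[0,1]$. Since $\mathcal P$ is convex, $\lambda u+(1-\lambda)v$ belongs to $\lambda x+(1-\lambda)y-\mathcal P$. Strong convexity therefore gives
$$g_{\mathcal P}(\lambda x+(1-\lambda)y)\le\lambda f(u)+(1-\lambda)f(v)-\lambda(1-\lambda)\|u-v\|^2/\kappa,$$
which proves (a).

Smoothness gives $0\le f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\|d\|^2$ for all $d$. Taking $d=-\nabla f(x)/2$ yields $\|\nabla f(x)\|\le2\sqrt{f(x)}$. Hence $f(x+d)\le(\sqrt{f(x)}+\|d\|)^2$ for all $d$, so $\sqrt f$ is $1$-Lipschitz. Taking minima gives (b), and also $|\sqrt{g_{\mathcal P}(x)}-\sqrt{g_{\mathcal P'}(x)}|\le\delta$. Both square roots are at most $\|x\|$, which gives (c). ∎

The second lemma is systematic sampling [6] with sample size two.

**Lemma A.2.** *For any probability vector $h$, there are random indices $I,J$, each with law $h$, such that $\Pr(I=J=j)=\max(0,2h_j-1)$ for every $j$.*

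*Proof.* Cut a circle of length one into arcs of lengths $h_j$. Let $I$ and $J$ label the arcs containing a uniform random point and its antipode. An arc of length $h_j$ overlaps its antipodal image in a set of length $\max(0,2h_j-1)$. ∎

## Appendix B. Proof of the main result

Set
$$C=1+\frac{32\kappa K^2}{\beta^2},\qquad \delta=C\epsilon\,\max\big(1,\ 2K(W)+C\epsilon\big).$$
The condition on the noise is
$$32\,\kappa K\delta\le\beta^2.\tag{B.1}$$

**Theorem B.1 (Induction step).** *Let Definition 1.1, Assumption 2.1 and (B.1) hold. Let a split $W=[A,B]$ and a matrix $\bar B$ with $K(\bar B-B)\le C\epsilon$ satisfy (3.1) and (3.2). Then any column $\bar x$ of $\bar X$ maximizing $f(R_{\bar B}(\cdot))$ has a nonzero residual and lies within $C\epsilon$ of a column of $A$.*

*Proof.* Let $z_0=0$, let $z_1,z_2,\dots$ be the columns of $\Pi_2(W)$, and let $\mathcal A$ index the columns of $A$. Write
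$$g=g_{\mathcal P(B)},\qquad \bar g=g_{\mathcal P(\bar B)},\qquad F=\max_{j\in\mathcal A}\bar g(z_j),\qquad\theta=\frac{\beta^2}{8\kappa}.$$
Condition (B.1) reads $4K\delta\le\theta$. Since $\|u\odot v\|\le\|u\|\|v\|$, corresponding columns of $\Pi_2(B)$ and $\Pi_2(\bar B)$ differ by at most $\delta$. By Lemma A.1(c),
$$|g(y)-\bar g(y)|\le\theta/2\qquad\text{whenever }\|y\|\le K.\tag{B.2}$$
In particular, (3.1) and (A.1) give $F\ge\beta^2/\kappa-\theta/2>7\theta$.

*Midpoints score poorly.* We claim that
$$\bar g\Big(\frac{z_i+z_j}2\Big)\le F-\theta\qquad\text{unless } i=j\in\mathcal A.\tag{B.3}$$
Suppose first that $i\ne j$ both belong to $\mathcal A$. Then $g(z_i),g(z_j)\le F+\theta/2$. By Lemma A.1(a) and (3.1), the value of $g$ at the midpoint is at most $F+\theta/2-2\theta$, and (B.2) gives the claim.

Otherwise at least one index lies outside $\mathcal A$. For every $k\notin\mathcal A$, (A.1) and (3.2) give
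$$\bar g(z_k)\le\|R_{\bar B}(z_k)\|^2\le\frac{K(R_{\bar B}(A))^2}{4\kappa}\le\frac F4.\tag{B.4}$$
By convexity, the midpoint then scores at most $5F/8\le F-\theta$.

*The selected column scores well.* Let $x=\sum_jh_jz_j$ be the noiseless version of $\bar x$, with $h_0$ chosen so that the weights sum to one. Every source has a data column within distance $\epsilon$. Maximality and Lemma A.1(b) therefore give
$$\sqrt{\bar g(\bar x)}\ge\sqrt F-\epsilon,\qquad \sqrt{\bar g(x)}\ge\sqrt F-2\epsilon.$$
As $\sqrt F$ and $\sqrt{\bar g(x)}$ are at most $K$, it follows that $\bar g(x)\ge F-4K\epsilon$. Moreover, $4K\epsilon\le\theta/C<\theta$. Thus $K\sqrt F\ge F>K\epsilon$, and the residual of $\bar x$ is nonzero.

*Averaging.* Take $I,J$ from Lemma A.2, so that $x=\mathbb E[(z_I+z_J)/2]$, and let $p=\Pr(I=J\in\mathcal A)$. Jensen's inequality and (B.3) give
$$F-4K\epsilon\ \le\ \bar g(x)\ \le\ \mathbb E\,\bar g\Big(\frac{z_I+z_J}2\Big)\ \le\ F-(1-p)\theta.$$
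Hence $1-p\le4K\epsilon/\theta<1$. At most one weight exceeds $1/2$, so $p=2h_l-1$ for some $l\in\mathcal A$. Finally,
$$\|\bar x-z_l\|\le\epsilon+2K(1-h_l)=\epsilon+K(1-p)\le\epsilon+\frac{4K^2\epsilon}\theta=C\epsilon.\qquad∎$$

**Theorem B.2 (Robustness on LQ mixings).** *Let $\bar X$ satisfy Definition 1.1, let $f$ satisfy Assumption 2.1, and let $W$ be $\beta$-separated. Suppose that (B.1) holds and that (3.2) holds at each iteration. Then SNPALQ extracts $r$ columns $\bar b_1,\dots,\bar b_r$, and for some permutation $\pi$,*
$$\max_j\|\bar b_j-w_{\pi(j)}\|\le\Big(1+\frac{32\kappa K^2}{\beta^2}\Big)\epsilon.$$

*Proof.* Start with $B$ empty and apply Theorem B.1 $r$ times. Each application moves one source from $A$ to $B$ and preserves $K(\bar B-B)\le C\epsilon$. ∎

*Proof of Theorem 3.1.* Here $\kappa=1$ and $\beta\le K\le1$, so
$$C\epsilon\le33K^2\epsilon/\beta^2\le0.015\,\beta^2/K\le0.015.$$
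Therefore $\delta\le2.015\,C\epsilon\le\beta^2/(32K)$, which is (B.1). ∎

**Corollary B.3 (Linear mixings).** *If $H$ gives no weight to the virtual sources, Theorem B.2 holds without (3.2), and with $K(W)$ in place of $K$ throughout.*

*Proof.* Keep only the origin and the sources among the $z_j$. For $k\notin\mathcal A$ we have $g(z_k)=0$, so (B.2) gives $\bar g(z_k)\le\theta/2\le F/4$. This replaces (B.4), the only use of (3.2). ∎

## Appendix C. Comparison with the original statement

### C.1. Constants

Take $\beta=\beta^\star$. For a parameter $0<M<\beta$, [5, Theorem B.11] states the error bound $\hat C\epsilon$, and its noise condition includes the inequality on the right:
$$\hat C=1+\frac{40\kappa^{3/2}K^2}{\beta^2-M^2},\qquad \hat C\epsilon\max\big(1,2K(W)+\hat C\epsilon\big)<\frac{M^2}{8K}.$$
Using $C\le33\kappa K^2/\beta^2$ and $M^2(\beta^2-M^2)\le\beta^4/4$, we obtain
$$\frac C{\hat C}\le\frac{33}{40\sqrt\kappa}\Big(1-\frac{M^2}{\beta^2}\Big)<1,\qquad 32\kappa K\delta\le4\kappa M^2\frac C{\hat C}\le\frac{33\sqrt\kappa}{40}\beta^2.$$
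So our error constant is always smaller. The noise condition of [5] implies (B.1) whenever $\sqrt\kappa\le40/33$, which includes the Euclidean case. For arbitrary $\kappa$, it does so once the admissible noise is divided by $\sqrt\kappa$.

### C.2. Necessity of the two corrections

Both examples use the following observations.

*Scaling.* If $W=tV$ and $t\to0$, the virtual sources are $\mathcal O(t^2)$. Residuals depend continuously on the generators of the hull, because they are unique minimizers. After division by $t$, the parameters above thus converge to those of $V$ computed without virtual sources. Selections made without ties persist for small $t$.

*Equal residuals.* Suppose that two distinct points of the Euclidean plane have the same nonzero residual $u$ with respect to a convex polygon or segment. Their projections then lie on an edge with outer normal $u$. This edge is parallel to their difference and at least as long.

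**Example C.1 (The printed $\gamma$ does not suffice).** Let $f=\|\cdot\|^2$, $G=2$ and $W=tV$, where
$$v_1=(6,0),\quad v_2=(5,1),\quad v_3=(2,2),\quad v_4=(1,2).$$
These points and the origin are the vertices of a convex pentagon. Among the segments joining them, only $[0,v_1]$ and $[v_3,v_4]$ are parallel. Moreover, $v_3$ and $v_4$ do not project onto the bottom edge of $\operatorname{conv}(0,v_1,v_2)$. Hence $\nu$, $\gamma$ and $\beta^{\rm LQ}$ are positive for a small fixed $t$.

Take as data the four sources and $\bar x=(w_3+w_4)/2+(0,\epsilon)$. For small $t$ and $\epsilon/t$, the left side of (3.2) is of order $t$ and the right side is $\mathcal O(t^2)$. All the printed hypotheses therefore hold.

SNPALQ first selects $w_1$, and $\mathcal P(w_1)=[0,w_1]$. The other columns then have residual norms $t$, $2t$, $2t$ and $2t+\epsilon$. Thus $\bar x$ is selected for arbitrarily small $\epsilon>0$, although it is at distance at least $t/2$ from every source.

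**Example C.2 (The order $\beta^4/(\kappa^2K^3)$ is optimal).** We begin with the Euclidean score and no virtual sources. For small $s>0$, let $\epsilon=21s^4$ and
$$\begin{aligned}v_1&=(0,-6,0),& v_2&=(4,\,7s^2,\,2s+28s^3),& v_3&=(4,-1,-2s),\\ v_4&=(-3,0,2s),& v_5&=(1,1,2s),& v_6&=(-1,1,s).\end{aligned}$$
The data consist of these sources and
$$\bar x_7=\frac{v_2+7s^2v_3}{1+7s^2}+(\epsilon,0,0)=(4+\epsilon,0,2s),\qquad\bar x_8=\frac{v_5+v_6}2+(0,\epsilon,0).$$

*The run.* The first selection is $v_1$. The squared distances of $v_3,v_2,\bar x_7$ to $[0,v_1]$ exceed $16+4s^2$ by $0$, $161s^4+\mathcal O(s^6)$ and $168s^4+\mathcal O(s^8)$, respectively. The other columns are closer, so $\bar x_7$ is selected second. The third selection is $v_4$, at distance $3+o(1)$.

The hull now has nonpositive second coordinate and contains $(1,0,2s)$ and $(-1,0,s)$. Thus $v_5,v_6$ are at distance $1$ from it, $v_2,v_3$ are closer, and $\bar x_8$ is at distance $1+\epsilon$. The fourth selection is $\bar x_8$, which is at distance at least $1$ from every source.

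*Separation.* At $s=0$ the sources are the vertices of a planar hexagon with the origin in its interior. The segments joining these seven points have distinct slopes, apart from the horizontal and vertical ones. By the second observation and continuity, all residual differences in (3.1) stay bounded away from zero as $s\to0$, except possibly in two cases.

- *The pair $v_2,v_3$.* The hull has third coordinate in $[0,2s]$, so the two residuals differ by at least $2s$ in that coordinate.
- *The pair $v_5,v_6$, with $v_2,v_4\in B$.* Their residuals with respect to $[v_4,v_2]$ have the form
$$u=\big(\mathcal O(s^2),\ 1+\mathcal O(s^2),\ \sigma s+\mathcal O(s^3)\big),$$
with $\sigma=0$ and $\sigma=-1$, respectively. The function $\langle u,\cdot\rangle$ is constant on this segment. Evaluating it at the point $(0,3s^2,2s+12s^3)$ of the segment gives $(3+2\sigma)s^2+\mathcal O(s^4)>0$. It is nonpositive at $0,v_1,v_3$, so $u$ is also the residual for the whole hull. The third coordinates of the two residuals thus differ by $s+\mathcal O(s^3)$.

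*General score.* Given $\kappa\ge1$, take $s\le1/\kappa$ small. Multiply all third coordinates by $\sqrt\kappa$, and use $f(x)=x_1^2+x_2^2+x_3^2/\kappa$ and $G=2\sqrt\kappa$. The run, the noise and $K=6$ are unchanged, and the residuals undergo the same stretching.

The parameter $\nu$ is bounded below and $1/\sqrt\kappa\ge\sqrt\kappa s$. Hence $\beta^\star\ge c\sqrt\kappa s$ for an absolute constant $c>0$. In (3.2), the left side is bounded below, while the right side is $\mathcal O(\kappa s^2)=\mathcal O(s)$, so the condition holds.

Finally, scale the sources and the noise by a small $t$ and restore the virtual sources in the projections. This gives an instance with $K\le1$ on which SNPALQ makes an error of at least $K/6$, although
$$\epsilon=\mathcal O\Big(\frac{(\beta^\star)^4}{\kappa^2K^3}\Big).$$

*Consequences.* For $K\le1$ and $M^2=(\beta^\star)^2/2$, each of the four upper bounds on $\hat C\epsilon$ in [5, Theorem B.11] is at least a constant times $(\beta^\star)^2/K$. That statement therefore admits noise of order $(\beta^\star)^4/(\kappa^{3/2}K^3)$. For large $\kappa$ it covers this instance and wrongly predicts an error of $\mathcal O(\sqrt\kappa s^2K)=o(K)$.

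For $\kappa=1$, stacking $k$ copies of every vector multiplies $\epsilon$, $\beta^\star$ and $K$ by $\sqrt k$ without changing the run. The abbreviated condition $\epsilon=\mathcal O(\beta^4/K^2)$ is thus valid only with a normalization such as $K(W)\le1$.
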